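# Exact Orders of Coverage Error for F Measure Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the coverage of analytic confidence intervals for F measures approaches the nominal level. For F1, every smooth formula undercovers by at least a constant times $n^{-3/4}$ for infinitely many sample sizes $n$. This holds at every confidence level and under every distribution with four positive cell probabilities. The exponent $3/4$ is sharp, and we find the exact exponent for each distribution. For F0.5 and F2, in contrast, the error is $O(1/n)$ for almost every true value.

MSC-class: 62F25, 62E20, 11K60

## 1 Introduction

F measures are a standard way to score a prediction $A\in\{0,1\}$ of a label $Z\in\{0,1\}$. Let $p_0,p_1,p_2$ be the probabilities of a true positive, a false positive and a false negative. The F-beta measure is
$$
\phi_\beta=\frac{(1+\beta^2)p_0}{(1+\beta^2)p_0+p_1+\beta^2p_2},
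$$
and the usual choices of $\beta$ are $0.5$, $1$ and $2$.

Jiang (2020), extending a formula of Janson and Vegelius (1981) for F1, gave a closed-form confidence interval for $\phi_\beta$ from a validation sample of size $n$. He showed that its coverage tends to the nominal level. In his simulation with $\beta=0.5$ and $n=1000$, the 95% interval covered 94.55% of the time.

*How fast does the coverage error vanish? Can a better formula make it vanish faster?*

Lam, Gopal and Qian (2023) proposed two Wilson-type intervals for F1 and compared their coverage with that of the Wald interval by simulation. General theory offers two benchmarks. A two-sided interval has error $O(1/n)$ under Cramér's condition (Hall 1992), but that condition fails for counts. For a binomial proportion, the error oscillates at order $n^{-1/2}$ (Brown, Cai and DasGupta 2002).

For *linear* statistics of discrete data, irrational coefficients reduce this oscillation (Decrouez and Hall 2013, Dolgopyat and Fernando 2023). In particular, Bobkov (2018) treated sums of variables uniform on $\{\pm1,\pm x\}$. He found the normal approximation rate $n^{-1/2-1/(2\mu-2)+o(1)}$, where $\mu$ is the irrationality exponent of $x$. This is $n^{-1+o(1)}$ for almost every $x$. For *Studentized* statistics, the closest work we know is Götze and van Zwet (2006). They treated one three-point distribution and found an oscillating term of order $n^{-1/2}$.

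These results might suggest that an irrational F1 value typically gives an error close to $1/n$. We show that it never does. There are two contributions.

**Contribution 1.** For F1, we prove a lower bound of order $n^{-3/4}$ that holds at each distribution and for each smooth formula, including the Wald and Wilson formulas. We also show that the exact exponent is $1/2+1/(2\mu)$, where $\mu$ is the irrationality exponent of the true F1 value.

**Contribution 2.** We show that this barrier is special to $\beta=1$. For each other $\beta$, Jiang's interval has error $n^{-1+o(1)}$ or smaller at almost every true value. For F0.5 and F2 the bound is $O(1/n)$.

We state the results for the index of Tversky (1977), which includes all F measures and the Jaccard index.

## 2 Main results

### 2.1 Formulas

Let $(Z_i,A_i)$, $i=1,\dots,n$, be iid, with all four cell probabilities positive. Let $X,Y_1,Y_2$ count the true positives, false positives and false negatives. Put $p=(p_0,p_1,p_2)$ and $\hat p=(X,Y_1,Y_2)/n$.

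For $a,b>0$, the Tversky index and Jiang's variance formula are
$$
\tau(p)=\frac{p_0}{p_0+ap_1+bp_2},\qquad
\nu(p)=\frac{p_0(ap_1+bp_2)^2+p_0^2(a^2p_1+b^2p_2)}{(p_0+ap_1+bp_2)^4}.
$$
The measure $\phi_\beta$ is the case $a=1/(1+\beta^2)$, $b=1-a$. Write $\tau=\tau(p)$, $\tau_n=\tau(\hat p)$ and $\nu_n=\nu(\hat p)$. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

Call an interval $CI_n$ **smooth** if, uniformly for $\hat p$ in a neighborhood of $p$, its endpoints are
$$
\tau_n\pm z\sqrt{\nu_n/n}+g(\hat p)/n+O(n^{-3/2}) \tag{1}
$$
for some Lipschitz function $g$. Jiang's interval has $g=0$ and no remainder. The **coverage error** is
$$
\Delta_n=P(\tau\in CI_n)-(1-\alpha).
$$

A real number $x$ is **of type $\kappa$** if there is $c>0$ with $|x-j/k|\ge ck^{-\kappa}$ for all integers $j$ and $k\ge1$. The infimum of such $\kappa$ is its irrationality exponent $\mu\in[2,\infty]$; with this convention, rationals have $\mu=\infty$. Quadratic irrationals are of type 2, and almost every number has $\mu=2$.

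Finally, put
$$
\lambda=(\lambda_1,\lambda_2)=\frac{\tau}{1-\tau}\,(a,b).
$$

**Proposition 1.** *The following hold for every smooth interval.*

*(i) If $a=b$, then for every $p$,*
$$
\liminf_{n\to\infty}n^{3/4}\Delta_n<0<\limsup_{n\to\infty}n^{3/4}\Delta_n .
$$

*(ii) Let $a=b$ and $\kappa\ge2$. If $\lambda_1$ is of type $\kappa$, the sequence $n^{1/2+1/(2\kappa)}\Delta_n$ is bounded. Otherwise it is unbounded both above and below.*

*(iii) If $a\ne b$, the ratio $a/b$ is rational, and $\lambda_1$ is of some finite type, then $\Delta_n=O(1/n)$.*

*(iv) If $a\ne b$, then $\Delta_n=O((\log n)^2/n)$ whenever $\tau$ lies outside a Lebesgue null set that depends only on $(a,b)$.*

*(v) Always $\Delta_n=O(n^{-1/2})$. If $\lambda_1$ and $\lambda_2$ are both rational, then*
$$
\liminf_{n\to\infty}\sqrt n\,\Delta_n<0<\limsup_{n\to\infty}\sqrt n\,\Delta_n .
$$

Parts (i)–(iv) are the main results. Part (v) is the counterpart of the oscillation found by Götze and van Zwet, and is needed to complete (i) and (ii).

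**Remark 1.** Many intervals satisfy (1). Suppose the endpoints $t$ near $\tau_n$ solve
$$
G(t)-G(\tau_n)=\pm zn^{-1/2}H(t,\hat p),
$$
where $G$ and $H$ are smooth, $G'>0$, and $H(\tau_n,\hat p)=G'(\tau_n)\sqrt{\nu_n}$. By the implicit function theorem, $t$ is a smooth function of $(\hat p,\pm zn^{-1/2})$. A second-order Taylor expansion then gives (1). This covers the logit interval and both Wilson intervals of Lam et al. Adding fixed pseudo-counts, or replacing $z$ by $z+O(1/n)$, also preserves (1).

**Remark 2.** The proof shows that the set of samples for which $CI_n$ covers $\tau$ is bounded by two nearly flat surfaces, with slopes $\lambda\pm\gamma/\sqrt n$. The vector $\gamma$ comes from estimating the variance. It is a positive combination of $(a,b)$ and $(a^2,b^2)$.

When $a=b$, these two vectors are parallel, which is also why the variance formula simplifies in Jiang's Remark 2. The slope is then a single number that drifts with $n$. It must pass through fractions with denominator $O(n^{1/4})$, and at those sample sizes the surface lines up with the lattice of counts. When $a\ne b$, the drift moves the slope off the line spanned by $\lambda$, which typically prevents this.

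A fractional linear map with integer coefficients preserves type, because it and its inverse enlarge denominators and distances by at most bounded factors near a given point. So when $a$ is rational, $\lambda_1$ and $\tau$ have the same types. This gives the following.

**Corollary 1.** *If the true F1 value has irrationality exponent $\mu$, every smooth interval for F1 satisfies*
$$
\limsup_{n\to\infty}\frac{\log|\Delta_n|}{\log n}=-\frac12-\frac1{2\mu}.
$$
*The orders for the three usual measures are below. Entries without $O(\cdot)$ are upper bounds that are attained along a subsequence.*

| True value | F1 | F0.5 and F2 |
|---|---|---|
| rational | $n^{-1/2}$ | $n^{-1/2}$ |
| exponent $\mu<\infty$ | $n^{-1/2-1/(2\mu)+o(1)}$ | $O(1/n)$ |
| almost every value | $n^{-3/4+o(1)}$ | $O(1/n)$ |
| quadratic irrational | $n^{-3/4}$ | $O(1/n)$ |

### 2.2 Consequences

Jiang plans the sample size to control the width of the interval. One can also plan it to control the coverage. Let $N(\varepsilon)$ be the least $N$ such that the coverage is at least $1-\alpha-\varepsilon$ for all $n\ge N$. Parts (i)–(iii) give:

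**Corollary 2.** *For F1, every smooth interval and every $p$ satisfy $\limsup_{\varepsilon\to0}\varepsilon^{4/3}N(\varepsilon)>0$. If the true value is of type 2, then $N(\varepsilon)=O(\varepsilon^{-4/3})$. For F0.5 and F2, $N(\varepsilon)=O(1/\varepsilon)$ whenever the true value is of finite type.*

The smoothness assumption cannot be dropped from the lower bound. To show this we borrow the idea of data-based randomization (Korn 1987; see also Kabaila 2013). Let $\psi(t)=t-\lfloor t\rfloor-1/2$.

**Proposition 2.** *Let $a=b$. Shift any smooth interval by*
$$
\frac{(1-\tau_n)\,\psi(\sqrt3\,Y_1)}{X+aY_1+bY_2}.
$$
*The shifted interval has coverage error $O(1/n)$ for every $p$.*

We do not claim that the order $1/n$ is optimal, either here or in Proposition 1(iii).

### 2.3 Example application

Let $p_0=\sqrt2/4$ and $p_1=p_2=1/8$. Precision equals recall, so
$$
\phi_{0.5}=\phi_1=\phi_2\approx0.7388 .
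$$
Jiang's three 95% intervals therefore estimate the same number from the same data.

The F0.5 and F2 intervals have coverage error $O(1/n)$. For F1 we have $\lambda_1=\sqrt2$, and the exact order is $n^{-3/4}$. Lemma 4 below locates unfavorable sample sizes near $105q^4$, for large members $q$ of the Pell sequence $2,5,12,29,\dots$. It also gives
$$
\liminf_{n\to\infty} n^{3/4}\Delta_n\le-0.016 .
$$
The same bound holds for the Wilson, logit and pseudo-count intervals. The constant is small, so these intervals remain useful in practice. What the bound limits is the order of accuracy that refining the formula can achieve.

## 3 Proof of the propositions

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line, and may depend on $p,a,b,\alpha$ and the interval. We write $e(t)=\exp(2\pi it)$, and $\|\cdot\|$ for the distance to $\mathbb Z$ or $\mathbb Z^2$. The index $s$ runs over $\{+1,-1\}$.

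Put $Y=(Y_1,Y_2)$, $\bar p=(p_1,p_2)$ and $\rho=\tau/(1-\tau)$. Then $\lambda=\rho(a,b)$ and $p_0=\lambda\cdot\bar p$. Define
$$
\sigma^2=\sum_{i=1}^2\lambda_i(1+\lambda_i)p_i,\qquad
\gamma_i=\frac{z\lambda_i(1+\lambda_i)}{2\sigma},\qquad \gamma=(\gamma_1,\gamma_2).
$$
For a value $(x,y)$ of $(X,Y)$, we use the coordinates
$$
v=\frac{x-\lambda\cdot y}{\sqrt n},\qquad u=\frac{y-n\bar p}{\sqrt n}.
$$
The limit law of $(v,u)$ is a nondegenerate centered normal law. Call its density $f(v,u)$. Its $v$-marginal has variance $p_0+\sum_i\lambda_i^2p_i=\sigma^2$. By Hoeffding's inequality, the event
$$
G_n=\{|v|\le\log n,\ |u|\le\log n\}
$$
has probability $1-O(n^{-2})$.

### 3.1 A formula for the coverage error

For constants $r$ and $B$, let
$$
h_s(y)=s\lambda\cdot y+z\sigma\sqrt n+\gamma\cdot u+sr+B(1+|u|^2)/\sqrt n ,
$$
and let $\mathcal E_B$ be the event $\{-h_-(Y)\le X\le h_+(Y)\}$.

**Lemma 1.** *There are constants $r$ and $B_0>0$ such that, on $G_n$, the event $\mathcal E_{-B_0}$ implies $\tau\in CI_n$, which in turn implies $\mathcal E_{B_0}$.*

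*Proof.* By (1), coverage means that for both signs,
$$
s(\tau_n-\tau)\le z\sqrt{\nu_n/n}-sg(\hat p)/n+O(n^{-3/2}).
$$
Keeping $\tau$ at its true value, define
$$
D(\tilde p)=\frac{\tilde p_0+a\tilde p_1+b\tilde p_2}{1-\tau},\qquad S=D\sqrt\nu .
$$
Then $nD(\hat p)(\tau_n-\tau)=X-\lambda\cdot Y$. Multiplying the inequality by $nD(\hat p)$ gives
$$
s\sqrt n\,v\le z\sqrt n\,S(\hat p)-s(Dg)(\hat p)+O(n^{-1/2}). \tag{2}
$$

On the plane $\tilde p_0=\lambda_1\tilde p_1+\lambda_2\tilde p_2$, the formula for $\nu$ yields
$$
S(\tilde p)^2=\tilde p_0+\rho^2(a^2\tilde p_1+b^2\tilde p_2)=\sum_i\lambda_i(1+\lambda_i)\tilde p_i .
$$
Since $\hat p=p+n^{-1/2}(\lambda\cdot u+v,\ u)$, Taylor's theorem gives, for a constant $c_0$,
$$
z\sqrt n\,S(\hat p)=z\sigma\sqrt n+\gamma\cdot u+c_0v+O\big((v^2+|u|^2)/\sqrt n\big).
$$

Set $r=c_0z\sigma-(Dg)(p)$ and $T=\sqrt n(sv-z\sigma)-\gamma\cdot u-sr$. Substitute
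$$
v=sz\sigma+s(T+\gamma\cdot u+sr)/\sqrt n
$$
in the right side of (2). On $G_n$ we have $|T|\le n$, so $T^2/n\le|T|$. Hence (2) takes the form $T\le R$, where
$$
|R|\le \frac{C(1+|u|^2+|T|)}{\sqrt n}\le \frac{|T|}{2}+\frac{C(1+|u|^2)}{\sqrt n}.
$$
With $B_0=2C$, this inequality follows from $T\le-B_0(1+|u|^2)/\sqrt n$, and it implies $T\le B_0(1+|u|^2)/\sqrt n$. Finally, $T\le B(1+|u|^2)/\sqrt n$ is the same as $sX\le h_s(Y)$. ∎

**Lemma 2.** *For fixed $B$,*
$$
P(\mathcal E_B)=1-\alpha-n^{-3/2}\sum_s\sum_{y\in\mathbb Z^2}f(sz\sigma,u)\,\psi(h_s(y))+O(1/n).
$$

*Proof.* Stirling's formula gives, uniformly on $G_n$,
$$
P(X=x,Y=y)=n^{-3/2}f(v,u)\Big[1+\frac{P_3(v,u)}{\sqrt n}+O\Big(\frac{(1+|v|+|u|)^6}{n}\Big)\Big],
$$
where $P_3$ is an odd polynomial of degree at most 3. The remainders sum to $O(1/n)$. Put $f_n=f\cdot(1+P_3/\sqrt n)$.

Fix $y$ with $|u|\le\log n$, and let $w(x)=n^{-3/2}f_n(v,u)$ for real $x$. The Euler–Maclaurin formula gives
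$$
\sum_{-h_-\le x\le h_+}w(x)=\int_{-h_-}^{h_+}w-\sum_sw(sh_s)\psi(h_s)+O\Big(\sup|w'|+\int|w''|\Big).
$$
The last term is $O(n^{-2}e^{-c|u|^2})$. At the endpoint $x=sh_s$,
$$
sv=z\sigma+(\gamma\cdot u+sr)/\sqrt n+B(1+|u|^2)/n .
$$
Expanding about $v=sz\sigma$, the sum over $x$ therefore equals
$$
\frac1n\int_{-z\sigma}^{z\sigma}f_n(v,u)\,dv
+n^{-3/2}\sum_sf(sz\sigma,u)\big[\gamma\cdot u+sr-\psi(h_s(y))\big]
+O(n^{-2}e^{-c|u|^2}). \tag{3}
$$

Now sum over $y$. The remainders total $O(1/n)$, and extending the sum to all of $\mathbb Z^2$ costs $O(n^{-2})$. Apart from powers of $n$, the terms without $\psi$ are fixed Schwartz functions of $u$. For these, Poisson summation replaces $n^{-1}\sum_y$ by $\int du$ with error $O(n^{-2})$.

The term $f$ integrates to $1-\alpha$. The term $fP_3$ integrates to zero because it is odd. The two terms containing $\gamma\cdot u+sr$ cancel under $u\mapsto-u$. ∎

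We next use a theorem of Vaaler (1985; see also Graham and Kolesnik 1991, Theorem A.6). The function $J(t)=\pi t(1-t)\cot(\pi t)+t$ decreases from 1 to 0 on $(0,1)$. For every integer $K\ge1$ and every real $t$,
$$
\Big|\psi(t)+\sum_{1\le k<K}J(k/K)\frac{\sin2\pi kt}{\pi k}\Big|\le\frac1{2K}\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e(kt).
$$
Thus $-\psi(t)$ lies between the two trigonometric polynomials
$$
\pm\frac1{2K}+\operatorname{Re}\sum_{1\le k<K}c_k^\pm e(kt),\qquad
c_k^\pm=\frac{J(k/K)}{i\pi k}\pm\frac{1-k/K}{K}. \tag{4}
$$
We have $|c_k^\pm|\le2/k$. Since $J(1/2)=1/2$, we also have $|c_k^\pm|\ge1/(2\pi k)$ for $k\le K/2$.

Define
$$
\theta_s=s\lambda+\frac{\gamma}{\sqrt n},\qquad
F_s(\xi,t)=\int_{\mathbb R^2}f(sz\sigma,u)\,e\big(\xi\cdot u+t(1+|u|^2)\big)\,du .
$$
The function $F_s$ is Lipschitz, and $F_s(0,0)=\Phi'(z)/\sigma$.

The integral is Gaussian with matrix $\Lambda-4\pi itI$, where $\Lambda$ is real and positive definite. The real part of the inverse matrix is $\Lambda(\Lambda^2+16\pi^2t^2I)^{-1}$, which is positive definite uniformly for $|t|\le B_0$. Hence $|F_s(\xi,t)|\le Ce^{-c|\xi|^2}$ for such $t$. It follows that for any translate $\Xi$ of $\sqrt n\,\mathbb Z^2$ and any $L\ge0$,
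$$
\sum_{\xi\in\Xi,\ |\xi|\ge L}|F_s(\xi,t)|\le Ce^{-cL^2}. \tag{5}
$$

**Lemma 3.** *For an integer $1\le K\le\sqrt n$, let*
$$
\Sigma_n^\pm=\operatorname{Re}\sum_s\sum_{1\le k<K}\sum_{j\in\mathbb Z^2}c_k^\pm\,
F_s\Big(\sqrt n(k\theta_s-j),\pm\frac{kB_0}{\sqrt n}\Big)\,
e\big(n(sk\lambda-j)\cdot\bar p+kz\sigma\sqrt n+skr\big).
$$
*Then, with constants that do not depend on $K$ or $n$,*
$$
\Sigma_n^--C/K\le\sqrt n\,\Delta_n\le\Sigma_n^++C/K \tag{6}
$$
*and*
$$
\sqrt n\,|\Delta_n|\le\frac CK+C\sum_s\sum_{1\le k<K}\frac1k\exp\big(-cn\|k\theta_s\|^2\big). \tag{7}
$$

*Proof.* By Lemma 1, the coverage lies between $P(\mathcal E_{-B_0})$ and $P(\mathcal E_{B_0})$, up to $O(n^{-2})$. Insert (4) in Lemma 2 and multiply by $\sqrt n$. The constant terms of (4) and the remainder of Lemma 2 contribute $O(1/K)$.

For the other terms, apply Poisson summation to $n^{-1}\sum_yf(sz\sigma,u)e(kh_s(y))$. Here $dy=n\,du$, and
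$$
kh_s(y)-j\cdot y=n(sk\lambda-j)\cdot\bar p+kz\sigma\sqrt n+skr+\sqrt n(k\theta_s-j)\cdot u+\frac{kB(1+|u|^2)}{\sqrt n}.
$$
This gives (6). Then (7) follows from (5) with $L=\sqrt n\|k\theta_s\|$. ∎

### 3.2 The lower bound

We now choose $n$ so that one term of $\Sigma_n^\pm$ is undamped. The difficulty is that other terms, including those from the opposite end of the interval, can be equally large and might cancel it. We separate the terms by the different curvatures of their phases as functions of $\sqrt n$.

**Lemma 4.** *Let $a=b$ and let $\lambda_1$ be irrational. Take a sequence of reduced fractions $j_0/q$ with $q\to\infty$ and $\eta=|q\lambda_1-j_0|\le1/q$. Assume that either (A) $q\eta\to0$, or (B) $\lambda_1$ is of type 2.*

*Fix $0<c_*<\Phi'(z)/(4\pi\sigma)$. For all large $q$ in the sequence, there are integers $n'$ and $n''$, both asymptotic to $(\gamma_1q/\eta)^2$, such that*
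$$
\sqrt{n'}\,\Delta_{n'}\le-c_*/q,\qquad \sqrt{n''}\,\Delta_{n''}\ge c_*/q .
$$

*Proof.* Here $\lambda_1=\lambda_2$ and $\gamma_1=\gamma_2$. Fix an integer $M\ge2$ and take $K=Mq$. Put
$$
x_0=\gamma_1q/\eta\ \ge\ \gamma_1q^2,\qquad \mathcal I=[x_0,\ x_0+\eta^{-3/4}].
$$
For real $x\in\mathcal I$, let $n=\lceil x^2\rceil$. Then $n\sim x_0^2$, $K\le\sqrt n$, and $0\le\sqrt n-x\le1/x_0$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$, are uniform in $x$, and may depend on $M$.

*Step 1: Discard the damped terms.* Write $\xi=\sqrt n(k\theta_s-j)$. If the two coordinates of $j$ differ, then $|\xi|\ge\sqrt{n/2}$.

Otherwise write $j=(m,m)$, $l=sk$ and $\delta=m-l\lambda_1$. Then
$$
\xi=(k\gamma_1-\delta\sqrt n)\,(1,1).
$$
We have $k\gamma_1\le M\eta\sqrt n$. So if $|\delta|>2M\eta$, then $|\xi|\ge M\eta\sqrt n\ge\gamma_1q$.

By (5), these two kinds of terms contribute $O(Ke^{-cq^2})=o(1/q)$ in total. The remaining terms are indexed by
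$$
\mathcal R=\{(l,m)\in\mathbb Z^2:\ 0<|l|<K,\ |m-l\lambda_1|\le2M\eta\}.
$$
This set contains both of $\pm(q,j_0)$. Call the one with $\delta=\eta$ the *principal pair*, and denote it by $(l_*,m_*)$.

*Step 2: The remaining terms are separated.* We claim that there is $c_M>0$ such that distinct elements of $\mathcal R\cup\{(0,0)\}$ satisfy
$$
|l-l'|\ge c_Mq,\qquad|\delta-\delta'|\ge c_M\eta. \tag{8}
$$

In case (A), the integer $l_*m-lm_*=l_*\delta-l\eta$ has absolute value at most $3Mq\eta<1$, so it vanishes. Since $j_0/q$ is reduced, every element is an integer multiple of the principal pair. This gives (8).

In case (B), we have $|\delta-\delta'|\le4M\eta<1$, so $l\ne l'$. Type 2 then gives $|l-l'|\,|\delta-\delta'|\ge c$. Together with $|\delta-\delta'|\le4M/q$ and $|l-l'|\le2M/\eta$, this gives (8).

By (8), $\mathcal R$ has $O(1)$ elements, and each has $|c_k^+|=O(1/q)$, where $k=|l|$.

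*Step 3: Freeze the amplitudes.* For terms in $\mathcal R$, we have $\delta\sqrt n=\delta x_0+O(\eta^{1/4})$ and $kB_0/\sqrt n=o(1)$. The phase of such a term differs by $O(\eta)$ from the quadratic polynomial
$$
\chi_{l,m}(x)=-(p_1+p_2)\,\delta\,x^2+kz\sigma x+lr .
$$
Since $F_s$ is Lipschitz,
$$
\Sigma_n^+=\operatorname{Re}\sum_{\mathcal R}Q_{l,m}\,e(\chi_{l,m}(x))+o(1/q),
$$
where
$$
Q_{l,m}=c_k^+F_s\big((k\gamma_1-\delta x_0)(1,1),\,0\big).
$$
These amplitudes are $O(1/q)$ and do not depend on $x$.

Let $Q_*$ and $\chi_*$ belong to the principal pair. For this pair $k\gamma_1-\delta x_0=0$, so
$$
|Q_*|\ge\frac{\Phi'(z)}{2\pi\sigma q}.
$$
For the opposite pair $(-l_*,-m_*)$, we have $k\gamma_1-\delta x_0=2q\gamma_1$, so its amplitude is $o(1/q)$.

*Step 4: Average against the principal term.* A real quadratic $\chi$ with leading coefficient $d\ne0$ satisfies $|\int e(\chi(x))\,dx|\le C|d|^{-1/2}$ over any interval. This is the usual bound for Fresnel integrals. So if $|d|\ge c\eta$, the average of $e(\chi)$ over $\mathcal I$ is $O(\eta^{1/4})$.

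By (8), this applies to every $\chi_{l,m}$. It also applies to every $\chi_{l,m}\pm\chi_*$, except for the difference at the principal pair and the sum at the opposite pair.

Consider the weight
$$
W(x)=1-\operatorname{Re}\Big(\frac{Q_*}{|Q_*|}\,e(\chi_*(x))\Big)\ \ge\ 0 .
$$
Its average over $\mathcal I$ is $1+o(1)$. Using $\operatorname{Re}\zeta\,\operatorname{Re}\zeta'=\tfrac12\operatorname{Re}(\zeta\zeta'+\zeta\overline{\zeta'})$, the average of $W\Sigma_n^+$ is $-|Q_*|/2+o(1/q)$.

Hence some $x\in\mathcal I$ has $\Sigma_n^+\le-|Q_*|/2+o(1/q)$. For the corresponding $n$, (6) gives
$$
\sqrt n\,\Delta_n\le\frac1q\Big(-\frac{\Phi'(z)}{4\pi\sigma}+\frac CM+o(1)\Big).
$$
The constant $C$ comes from (6) and does not depend on $M$. Choosing $M$ large enough gives $n'$. To obtain $n''$, use $\Sigma_n^-$ and change the minus sign in $W$ to a plus sign. ∎

### 3.3 Proof of Proposition 1

**For (v):** The first claim is (7) with $K=1$.

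Now let $\lambda$ be rational, and let $q$ be the least positive integer with $q\lambda\in\mathbb Z^2$. Fix $K$ and let $n\to\infty$. By (5), only the terms with $j=sk\lambda$ survive in $\Sigma_n^\pm$. These have $q\mid k$ and $\xi=k\gamma$.

The function $f(z\sigma,\cdot)$ is $\Phi'(z)/\sigma$ times a nondegenerate normal density, and $F_-(\xi,0)$ is the complex conjugate of $F_+(\xi,0)$. So there are constants $c_1>0$ and $c_2\in\mathbb R$ with
$$
F_s(k\gamma,0)\,e(skr)=\sigma^{-1}\Phi'(z)\,e^{-c_1k^2}\,e(skc_2).
$$
Next let $K\to\infty$, so that $c_k^\pm\to1/(i\pi k)$. Then (6) and dominated convergence give
$$
\sqrt n\,\Delta_n=\Psi(z\sigma\sqrt n)+o(1),
$$
where
$$
\Psi(t)=\frac{2\Phi'(z)}{\pi\sigma}\sum_{k\ge1,\ q\mid k}\frac{e^{-c_1k^2}}k\cos(2\pi kc_2)\sin(2\pi kt).
$$
The function $\Psi$ is continuous, periodic and odd. It is not identically zero, because the cosines at $k=q$ and $k=2q$ cannot both vanish. Every point of $\mathbb R/\mathbb Z$ is a limit point of $z\sigma\sqrt n$, and the claim follows.

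**For (ii):** Suppose $\lambda_1$ is of type $\kappa$, so that $\|k\lambda_1\|\ge c_3k^{1-\kappa}$ for some $c_3>0$. Take $K=\lfloor c_4n^{1/(2\kappa)}\rfloor$ with $c_4>0$ small. For $k<K$,
$$
\|k\theta_s\|\ge c_3k^{1-\kappa}-k\gamma_1/\sqrt n\ge\tfrac12c_3k^{1-\kappa}.
$$
Thus $n\|k\theta_s\|^2\ge cn^{1/\kappa}$, and (7) gives $\Delta_n=O(n^{-1/2-1/(2\kappa)})$.

Suppose $\lambda_1$ is not of type $\kappa$. If it is rational, apply (v). Otherwise there are reduced fractions with $q\to\infty$ and $q^{\kappa-1}\eta\to0$. Lemma 4(A) applies, and its sample sizes satisfy
$$
\frac{n^{1/(2\kappa)}}q\sim\Big(\frac{\gamma_1}{q^{\kappa-1}\eta}\Big)^{1/\kappa}\to\infty .
$$
So $n^{1/2+1/(2\kappa)}\Delta_n$ is unbounded in both directions.

**For (i):** If $\lambda_1$ is not of type 2, apply (ii) with $\kappa=2$. If it is, apply Lemma 4(B) to its continued fraction convergents, which satisfy $\eta\le1/q$. The resulting sample sizes have $\sqrt n\ge\gamma_1q^2$. Hence $1/q\ge\gamma_1^{1/2}n^{-1/4}$, which proves the claim.

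**For (iii):** Choose a nonzero $\omega\in\mathbb Z^2$ with $\omega\cdot\lambda=0$. Since $\lambda_1\ne\lambda_2$, the vector $\gamma$ is not parallel to $\lambda$, so $\omega\cdot\gamma\ne0$.

Take $K=\lfloor c_5\sqrt n\rfloor$, where $0<c_5\le1$ and $c_5|\omega\cdot\gamma|\le1/2$. For $k<K$,
$$
|\omega|\,\|k\theta_s\|\ge\|k\,\omega\cdot\theta_s\|=k|\omega\cdot\gamma|/\sqrt n .
$$
So the $k$th term in (7) is at most $e^{-ck^2}$, and the terms with $k\ge\log n$ total $O(1/n)$.

If $\lambda_1$ is of type $\kappa$, then for $k<\log n$,
$$
\|k\theta_s\|\ge c(\log n)^{1-\kappa}-C(\log n)/\sqrt n .
$$
These terms also total $O(1/n)$. Thus (7) gives $\Delta_n=O(1/n)$.

**For (iv):** With $t=z/(2\sigma\sqrt n)$, we have
$$
\theta_s=(s+t)\rho\,(a,b)+t\rho^2(a^2,b^2).
$$
Regard $\rho$ and $t$ as free variables, with $\rho$ in a compact interval $\mathcal J\subset(0,\infty)$. For a large integer $m$, put $\varepsilon_m=m^{2/3}2^{-m}$. Call $\rho$ *bad at level $m$* if
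$$
|k\theta_s-j|\le\varepsilon_m
$$
for some $s$, some $t\in(0,2^{-m}]$, some integer $1\le k\le2^m/m^2$, and some $j\in\mathbb Z^2$.

Fix $s$ and $k$. Since $kt\le1$, the point $j$ lies within a bounded distance of a fixed segment of length $O(k)$. So there are $O(k)$ choices of $j$.

For each choice, write $j/k=d_1(a,b)+d_2(a^2,b^2)$, which is possible because $a\ne b$. Then
$$
(s+t)\rho=d_1+O(\varepsilon_m/k),\qquad t\rho^2=d_2+O(\varepsilon_m/k).
$$
It follows that $d_2=O(\varepsilon_m)$ and that
$$
s\rho+d_2/\rho=d_1+O(\varepsilon_m/k).
$$
On $\mathcal J$, the derivative of the left side has constant sign and absolute value at least $1/2$. So $\rho$ is confined to an interval of length $O(\varepsilon_m/k)$.

Summing over $s,k,j$, the values that are bad at level $m$ have measure $O(\varepsilon_m2^m/m^2)=O(m^{-4/3})$. By the Borel–Cantelli lemma, almost every $\rho>0$ is bad at only finitely many levels. The exceptional set depends only on $(a,b)$.

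Now take any distribution whose $\rho$ is not exceptional. Choose $m$ with $2^{-m-1}<z/(2\sigma\sqrt n)\le2^{-m}$, and let $K=\lfloor2^m/m^2\rfloor$. Then $K$ has order $\sqrt n/(\log n)^2$, and $n\|k\theta_s\|^2\ge c(\log n)^{4/3}$ for all $k<K$. The claim follows from (7).

Q.E.D.

### 3.4 Proof of Proposition 2

Put $U=\psi(\sqrt3\,y_1)$. The shift adds
$$
-sU\,\frac{1-\tau_n}{1-\tau}=-sU+O(|v|/\sqrt n)
$$
to the right side of (2). The second term can be absorbed in $R$. So Lemma 1 holds with $h_s-sU$ in place of $h_s$.

Since $U$ is bounded and does not depend on $x$, the derivation of (3) is unchanged, except that its bracket becomes
$$
\gamma\cdot u+sr-s\,\psi(\sqrt3\,y_1)-\psi\big(h_s(y)-s\sqrt3\,y_1+s/2\big).
$$
Treat each of the two $\psi$ terms as in Lemma 3, with $K=\lfloor\sqrt n\rfloor$. This gives (7) with the slopes $\theta=(\sqrt3,0)$ and $\theta=\theta_s-s(\sqrt3,0)$.

Because $a=b$, the two coordinates of each slope differ by $\pm\sqrt3$. Hence $\|k\theta\|\ge\|k\sqrt3\|/\sqrt2$.

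The number $\sqrt3$ is of type 2. So for $H\le k<2H$, the points $k\sqrt3$ modulo 1 are at distance at least $c/H$ from each other and from 0. Using $e^{-t}\le1/t$,
$$
\sum_{H\le k<2H}\frac1k\,e^{-cn\|k\sqrt3\|^2}\le\frac2H\sum_{m\ge1}e^{-cnm^2/H^2}\le\frac{CH}n .
$$
The sum of these bounds over powers of two $H\le\sqrt n$ is $O(n^{-1/2})$. Therefore the coverage error is $O(1/n)$.

Q.E.D.
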